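# An All-or-Nothing Threshold for Blind Recognition of Polar Codes with Random Frozen Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind recognition of a polar code asks which source positions are frozen, given noisy codewords. Existing error bounds assign equal priors to the two position types and assume that all earlier source bits are known. We keep the prior, remove that assumption, and determine the best achievable position-level error. Each position carries information independently with probability $R$, the channel is a known binary memoryless symmetric channel of capacity $C$, and the number $M$ of codewords is fixed as the length grows. First, we find the limiting equivocation of the polar transform when its input and output are both observed through additive channels on $\mathbb F_2^M$. No invertible binary matrix has a smaller one. Second, we derive a sharp recognition threshold in terms of the entropy $H_M(R)$ of the $M$ source bits at one position. If $MC<H_M(R)$, no recognizer asymptotically beats guessing. If $MC>H_M(R)$, the error converges to that of a noiseless channel. Third, we show that at $R=1/2$ the ideal successive cancellation benchmark is neither an upper nor a lower bound on this optimum, and that random frozen sets achieve capacity under bit-MAP decoding. The results are asymptotic, and the recognizer is not claimed to be efficient.

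## I. Introduction

A receiver that intercepts a polar-coded transmission [1] usually needs the frozen pattern before it can decode. When the length $N$ is known, this means assigning one of two types, frozen or information, to each of $N$ source positions.

Work on this problem falls into two groups. One designs recognizers from hard decisions [2], [3], soft parity checks [4], or successive cancellation (SC) list decoding [5]. The other bounds the recognition error. Tu, Yang, Feng, and Niu [6] treat each position as a binary hypothesis test with equal priors, and bound its error by Bhattacharyya coefficients. These bounds are sharpened by density evolution in [7].

The closest work is [6]. Its bounds hold under an *ideal SC-consistent* condition: when a position is tested, the earlier source bits of every codeword are correct. This model gives the receiver bits that it may be unable to decode. It also makes no use of the later frozen positions. Now, equal priors applied independently at all positions define a complete Bayesian problem, in which the $2^N$ patterns are equally likely. We ask: *what fraction of the positions can the best recognizer identify under this prior, with no help at all?*

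More generally, let each position carry information independently with probability $R$. Suppose that $M$ codewords are received over a known binary memoryless symmetric (BMS) channel of capacity $C$. For fixed $M$ and $N\to\infty$, we prove that the least expected fraction of misclassified positions tends to

$$
\begin{cases}
\min\{R,\,1-R\}, & MC<H_M(R),\\
\min\{R2^{-M},\,1-R\}, & MC>H_M(R),
\end{cases}
$$

where $H_M(R)$ is given by (2) below. The first value is the error of guessing, and the second is the error on a noiseless channel.

Our contributions are these.

1. We determine the limiting equivocation of the polar transform observed at both ends through additive channels on $\mathbb F_2^M$ (Theorem 1). It equals a lower bound that holds for every invertible binary matrix.
2. We prove both sides of the threshold (Theorems 3 and 4). Above it, one estimator recovers almost all source bits and needs only an upper bound on $R$ that is itself admissible.
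3. We compare the optimum with the ideal model of [6] (Proposition 7). We also deduce that independently chosen rows of the polar transform achieve capacity under bit-MAP decoding (Corollary 2).

These statements concern random patterns, and do not cover a particular reliability-ordered pattern. We give no rate of convergence and do not treat the case $MC=H_M(R)$.

Several ingredients come from earlier work. Information-theoretic lower bounds on the number of intercepted codewords go back to Cluzeau and Tillich [8]. The derivative identity in Proposition 1 is the area theorem of [9], used for Reed–Muller codes in [10]. Comparing two nearly disjoint looks at one symbol is an idea of Reeves and Pfister [11]; see also [12]. Those capacity proofs use the doubly transitive symmetry of Reed–Muller codes, which is unavailable here. We use instead the monotonicity of the equivocation in the length. Perturbing by a few revealed symbols follows [13], subgroup limits appear in nonbinary polarization [14], and selecting from a list with side information appears in [15]. The term "all-or-nothing" is taken from [16].

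Section II fixes the model and notation. Section III analyzes the polar transform, and Section IV applies the result to recognition. Section V evaluates the formulas, and Section VI concludes.

## II. Preliminaries

### A. System Model

Logarithms are to base 2, and $h_2$ is the binary entropy function. Let $N=2^n$ and $G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$. We identify an index with its binary expansion, and write $j\preceq i$ if each digit of $j$ is at most the corresponding digit of $i$.

Put $V=\mathbb F_2^M$. The *row* $U_i\in V$ collects the $i$-th source bits of the $M$ codewords. The transmitted array is $X=UG_N$, that is,

$$
X_j=\sum_{i\succeq j}U_i. \tag{1}
$$

Its $MN$ bits pass independently through a BMS channel $W$ of capacity $C$, with output $Y$.

The types $T_0,\dots,T_{N-1}$ are independent Bernoulli($R$) variables, where $0<R<1$. Given the types, the rows are independent, with $U_i=0$ if $T_i=0$ and $U_i$ uniform on $V$ if $T_i=1$. The equal priors of [6] correspond to $R=1/2$. The rows are thus i.i.d. with law

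$$
P_{M,R}=(1-R)\,\delta_0+R\,\mathrm{Unif}(V),
$$

whose entropy is

$$
H_M(R)=MR+I(T_i;U_i)=h_2(q)+q\log(2^M-1),\qquad q=R(1-2^{-M}). \tag{2}
$$

This is the entropy of the first $M$ terms of an exchangeable sequence of bits. It is therefore concave in $M$, with $H_0(R)=0$. It is also continuous and increasing in $R$.

The position-level error of a recognizer $\hat T$ is

$$
P_{\rm pos}=\frac1N\sum_i\Pr(\hat T_i\ne T_i).
$$

We write $P^*_{\rm pos}$ for its minimum over all recognizers based on $Y$. The sequence-level criterion is not informative for fixed $M$: even without noise, a positive fraction of the information rows are zero and look frozen.

### B. Additive Channels

An *additive channel* on a finite $\mathbb F_2$-vector space maps $a$ to $y=(a+Z,S)$, where the pair $(Z,S)$ is independent of $a$. Every BMS channel is equivalent to one of this form, with $Z$ the hard-decision error and $S$ the magnitude of the log-likelihood ratio. We always use this form.

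For a subspace $B$, let $J(B)$ be the mutual information when the input is uniform on $B$, or equivalently on any coset of $B$. Then $a+Z$ is uniform on $Z+B$, so

$$
J(B)=\dim B-H(Z\mid Z\bmod B,\ S). \tag{3}
$$

Any input $a$ supported on a coset of $B$ satisfies

$$
J(B)-\bigl[\dim B-H(a)\bigr]\le I(a;y)\le J(B). \tag{4}
$$

To see this, let $Q$ be the output law for the uniform input on that coset. By symmetry, $D(P_{y|a}\|Q)=J(B)$ for every $a$ in the coset. Hence $J(B)-I(a;y)=D(P_y\|Q)$, which lies in $[0,\dim B-H(a)]$ by data processing. In particular, $J(B)$ is nondecreasing in $B$.

### C. Extrinsic Entropy

Fix an additive channel $\mathsf W$ and $0<\epsilon<1$. For $0\le t\le\epsilon$, let $\mathsf W^t$ be the channel that

- uses $\mathsf W$ with probability $1-\epsilon$,
- reveals its input with probability $t$,
- erases its input with probability $\epsilon-t$.

The receiver is told which case occurred. This channel is again additive. We write $y(t)$ for its output on a vector, and $y_{\sim j}(t)$ for that output with coordinate $j$ omitted.

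**Proposition 1.** Let $a$ be a random input vector and $\Theta$ side information, with $(a,\Theta)$ independent of the channel noise. Then $\phi(t)=H(a\mid y(t),\Theta)$ is a convex polynomial on $[0,\epsilon]$. For $0<t<t+\delta<\epsilon$,

$$
\sum_jH\bigl(a_j\mid y_{\sim j}(t),\Theta\bigr)=-\phi'(t)\ge\frac{\phi(t)-\phi(t+\delta)}{\delta}. \tag{5}
$$

*Proof.* Give each coordinate its own parameter $t_j$. The entropy is affine in $t_j$, with slope

$$
H(a\mid y_{\sim j},a_j,\Theta)-H(a\mid y_{\sim j},\Theta)=-H(a_j\mid y_{\sim j},\Theta).
$$

Summing the slopes gives the equality. For $t<t'$, the channel $\mathsf W^t$ is a degraded version of $\mathsf W^{t'}$. Thus $-\phi'$ is nonincreasing, which gives convexity and the inequality. ∎

## III. Equivocation Analysis of the Polar Transform

In this section the transform has a uniform input, and both its input and its output are observed in noise. Define the linear code

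$$
\Gamma_n=\bigl\{\bigl((u_j,x_j)\bigr)_{j=0}^{N-1}:\ u\in V^N,\ x=uG_N\bigr\}\subseteq(V\times V)^N.
$$

Let $\mathsf W_1$ and $\mathsf W_2$ be additive channels on $V$. Let $\mathsf W$ be their product, which applies them independently to $u_j$ and $x_j$. The corresponding subspace informations are $J_1$, $J_2$, and $J$.

Let $c$ be uniform on $\Gamma_n$, and let $y$ be its output through $\mathsf W$. Put

$$
h_n=\frac1NH(c\mid y),\qquad h_n(t)=\frac1NH\bigl(c\mid y(t)\bigr).
$$

We will show that $h_n$ converges to

$$
\Phi=\max_{B\le V}\bigl\{\dim B-J_1(B)-J_2(B)\bigr\}, \tag{6}
$$

where $B$ ranges over the subspaces of $V$.

### A. Decomposition into Blocks

Choose a set $\mathcal D$ of $m$ of the $n$ digit positions. A *$\mathcal D$-block* consists of the $2^m$ indices whose digits outside $\mathcal D$ equal a given string $b$. Order the blocks so that $b'$ comes before $b$ whenever $b'\succ b$. Write $c^b$ for the symbols in block $b$, and $c^{<b}$ for those in all earlier blocks.

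**Proposition 2.** Given $c^{<b}$, the vector $c^b$ is uniform on a known coset of $\Gamma_m$. Consequently, $h_n\le h_m$ and $h_n(t)\le h_m(t)$ for $m\le n$.

*Proof.* By (1),

$$
x^b=u^bG_{2^m}+\sum_{b'\succ b}u^{b'}G_{2^m}.
$$

The sum is determined by $c^{<b}$. The same formula shows that $c^{<b}$ is a function of $u^{<b}$, so $u^b$ is uniform and independent of it. This proves the first claim. By the chain rule,

$$
H(c\mid y)=\sum_bH(c^b\mid y,c^{<b})\le\sum_bH(c^b\mid y^b,c^{<b})=Nh_m.
$$

The same calculation applies to $\mathsf W^t$. ∎

Thus $h(t)=\lim_nh_n(t)$ exists and is convex. **For the rest of this section, fix $t\in(0,\epsilon)$ at which $h$ is differentiable.** Through Proposition 5, $y$ stands for $y(t)$. Derivatives of convex functions converge wherever their pointwise limit is differentiable. By (5),

$$
e_n:=\frac1N\sum_jH(c_j\mid y_{\sim j})\longrightarrow e:=-h'(t). \tag{7}
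$$

### B. Limiting Form of the Extrinsic Posterior

Let $\pi_j$ be the conditional law of $c_j$ given $y_{\sim j}$. Its *centered* version is $\nu^{(n)}_j(a)=\pi_j(c_j+a)$. Let $p(z\mid s)$ be the conditional law of the noise of $\mathsf W^t$ given its state. By Bayes' rule and linearity,

$$
\nu_j^{(n)}(a)\ \propto\sum_{d\in\Gamma_n:\ d_j=a}\ \prod_{k\ne j}p(Z_k+d_k\mid S_k). \tag{8}
$$

The centered posterior therefore depends only on the noise and states at coordinates other than $j$.

For $j$ in the $\mathcal D$-block $b$, let $\nu_j^{\mathcal D}$ be the centered posterior of $c_j$ given $(y^b_{\sim j},c^{<b})$. By Proposition 2, it is given by (8) with $\Gamma_m$ in place of $\Gamma_n$, evaluated on block $b$ alone.

**Proposition 3.** Let $n=2m$ and $|\mathcal D|=m$. As $m\to\infty$,

$$
\frac1N\sum_j\mathbb E\bigl\|\nu_j^{(n)}-\nu_j^{\mathcal D}\bigr\|_1\to0.
$$

*Proof.* The two posteriors are based on $y_{\sim j}$ and on $(y^b_{\sim j},c^{<b})$. Their average entropies are $e_n$ and $e_m$. Both observations are contained in $(y_{\sim j},c^{<b})$, so

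$$
\tilde e:=\frac1N\sum_b\sum_{j\in b}H(c_j\mid y_{\sim j},c^{<b})\le\min\{e_n,e_m\}.
$$

Apply Proposition 1 to $a=c^b$. Take $\Theta$ to consist of $c^{<b}$ and the outputs of all other blocks, held at parameter $t$. The resulting functions $\phi_b$ satisfy

$$
\sum_b\phi_b(t)=Nh_n(t),\qquad \phi_b(t+\delta)\le2^mh_m(t+\delta).
$$

The first relation is the chain rule. The second follows by discarding the outputs of the other blocks. Hence (5) gives

$$
\tilde e\ge\frac{h_n(t)-h_m(t+\delta)}{\delta}.
$$

Letting $m\to\infty$ and then $\delta\downarrow0$ shows that $\liminf\tilde e\ge e$. By (7), both $e_n-\tilde e$ and $e_m-\tilde e$ tend to zero.

For nested observations, the difference of the conditional entropies is the expected divergence between the posteriors. By the inequalities of Pinsker and Jensen, each of our two posteriors therefore approaches the posterior given $(y_{\sim j},c^{<b})$, in average $\ell_1$ distance. Centering preserves this distance, and the triangle inequality gives the claim. ∎

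The global posterior is thus determined, approximately, by the noise in one block. We now use two blocks that meet in a single coordinate.

**Proposition 4.** There are a subspace $A\le V\times V$ and a subsequence of lengths along which

$$
\frac1N\sum_j\mathbb E\bigl\|\nu_j^{(n)}-\mathrm{Unif}(A)\bigr\|_1\to0.
$$

*Proof.* Split $2m$ digit positions into two sets $\mathcal D_1,\mathcal D_2$ of size $m$. Let $\iota=(\iota_1,\iota_2)$ be a uniform index, split accordingly.

The $\mathcal D_1$-block and the $\mathcal D_2$-block through $\iota$ meet only at $\iota$. By (8), the posteriors $\nu_\iota^{\mathcal D_1}$ and $\nu_\iota^{\mathcal D_2}$ are conditionally independent given $\iota$. Their conditional laws are those of $\nu^{(m)}_{\iota_1}$ and $\nu^{(m)}_{\iota_2}$. Since $\iota_1$ and $\iota_2$ are independent, the two posteriors are independent copies of

$$
\nu:=\nu^{(m)}_{\iota_1}.
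$$

By Proposition 3, their expected distance tends to zero. Jensen's inequality then gives $\mathbb E\|\nu-\mathbb E\nu\|_1\to0$. Pass to a subsequence on which $\mathbb E\nu$ converges, say to $\nu^*$. Then $\mathbb E\|\nu-\nu^*\|_1\to0$.

It remains to identify $\nu^*$. In the model of length $2^m$, with $j$ uniform, draw $\tilde c_j$ from $\pi_j$ conditionally independently of $c_j$. The pairs $(\tilde c_j,y_{\sim j})$ and $(c_j,y_{\sim j})$ have the same law. Therefore $\pi_j(\tilde c_j+\cdot)$ has the same law as $\nu$. Also, $c_j+\tilde c_j$ has conditional law $\nu$ given $(j,c_j,y_{\sim j})$. It follows that

$$
\mathbb E\sum_a\nu(a)\,\bigl\|\nu(a+\cdot)-\nu^*\bigr\|_1=\mathbb E\|\nu-\nu^*\|_1\to0.
$$

Hence $\nu^*(a+\cdot)=\nu^*$ whenever $\nu^*(a)>0$. Let $A$ be the subspace of translations that preserve $\nu^*$. Then $\nu^*$ is supported on $A$ and invariant under $A$, so it is uniform on $A$. ∎

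### C. Limiting Equivocation

Let $J^t$ denote the subspace information of $\mathsf W^t$.

**Proposition 5.** Along the subsequence of Proposition 4,

$$
h_n(t)\le\frac1N\dim(\Gamma_n\cap A^N)-J^t(A)+o(1).
$$

*Proof.* Let $\bar c$ be the coordinatewise reduction of $c$ modulo $A$. Proposition 4 and continuity of entropy give $e=\dim A$ and

$$
H(\bar c\mid y)\le\sum_jH(\bar c_j\mid y_{\sim j})=o(N). \tag{9}
$$

Apply Proposition 1 with $a=c$ and $\Theta=\bar c$. By (9), $\phi(t)=Nh_n(t)-o(N)$, while $\phi(t+\delta)\le Nh_n(t+\delta)$. Letting $n\to\infty$ and then $\delta\downarrow0$ in (5) gives

$$
\sum_jH(c_j\mid y_{\sim j},\bar c)\ge N\dim A-o(N). \tag{10}
$$

The channel is memoryless, so

$$
I(c;y_j\mid y_{<j},\bar c)=I(c_j,y_{>j};y_j\mid y_{<j},\bar c)\ge I(c_j;y_j\mid y_{\sim j},\bar c).
$$

Given $\bar c$, the symbol $c_j$ lies in a known coset of $A$. Summing over $j$ and using (4) and (10), we obtain

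$$
I(c;y\mid\bar c)\ge\sum_j\bigl[J^t(A)-\dim A+H(c_j\mid y_{\sim j},\bar c)\bigr]\ge NJ^t(A)-o(N).
$$

Finally,

$$
H(c\mid y)=H(\bar c\mid y)+H(c\mid\bar c)-I(c;y\mid\bar c),
$$

and $H(c\mid\bar c)=\dim(\Gamma_n\cap A^N)$. Together with (9), this proves the bound. ∎

The subspace $A$ may couple the two ends of the transform. For example, the sums $u_j+x_j$ might be decodable while neither term is. The next bound shows that such subspaces never contribute more than $\Phi$.

**Proposition 6.** For every $n\ge1$ and every subspace $A\le V\times V$,

$$
\frac1N\dim(\Gamma_n\cap A^N)-J(A)\le\Phi.
$$

*Proof.* Let $B_1$ be the intersection of the two coordinate projections of $A$, and put

$$
B_0=\{v:\ (v,0)\in A\text{ and }(0,v)\in A\}.
$$

We first bound the dimension. Since $G_N^2=\mathrm{Id}$, the matrix $G_N+\mathrm{Id}$ has square zero. It contains the invertible matrix $G_{N/2}$ as a block, so its rank is exactly $N/2$. Thus $G_N$ is similar over $\mathbb F_2$ to a direct sum of $N/2$ copies of $G_2$. Applying one invertible binary matrix to both $u$ and $x$ preserves $A^N$. Therefore

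$$
\dim(\Gamma_n\cap A^N)=\frac N2\dim(\Gamma_1\cap A^2).
$$

A word of $\Gamma_1\cap A^2$ has symbols $(u_0,u_0+u_1)$ and $(u_1,u_1)$. Their sum $(u_0+u_1,u_0)$ also lies in $A$, so $u_0\in B_1$. If $u_0=0$, then $(0,u_1)$ and $(u_1,0)$ lie in $A$, so $u_1\in B_0$. Hence

$$
\frac1N\dim(\Gamma_n\cap A^N)\le\frac{\dim B_0+\dim B_1}{2}. \tag{11}
$$

Next, let $(a_1,a_2)$ be uniform on $A$, with outputs $(y_1,y_2)$. The variable $a_1$ is uniform on a subspace containing $B_1$. Given $a_1$, the variable $a_2$ is uniform on a coset of a subspace containing $B_0$. By the chain rule,

$$
J(A)\ge I(a_1;y_1)+I(a_2;y_2\mid a_1)\ge J_1(B_1)+J_2(B_0).
$$

Exchanging the two components gives $J(A)\ge J_2(B_1)+J_1(B_0)$. Averaging these bounds and using (11), we find

$$
\frac1N\dim(\Gamma_n\cap A^N)-J(A)\le\frac12\sum_{k=0}^1\bigl[\dim B_k-J_1(B_k)-J_2(B_k)\bigr]\le\Phi.\qquad∎
$$

**Theorem 1.** For every fixed $M$ and all additive channels $\mathsf W_1,\mathsf W_2$ on $\mathbb F_2^M$,

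$$
\lim_{n\to\infty}h_n=\Phi.
$$

Moreover, the normalized equivocation is at least $\Phi$ at every length, even if $G_N$ is replaced by an arbitrary invertible binary matrix.

*Proof.* For the lower bound, fix $B\le V$ and reveal $u$ modulo $B$. This also reveals $x$ modulo $B$, for any binary matrix. The remaining entropy is $N\dim B$. By (4), the outputs reduce it by at most $N\bigl(J_1(B)+J_2(B)\bigr)$. Maximizing over $B$ gives $h_n\ge\Phi$.

For the upper bound, note that $\mathsf W^t$ differs from $\mathsf W$ on a fraction $\epsilon$ of the coordinates on average. Each coordinate carries at most $2M$ bits. Hence

$$
|h_n(t)-h_n|\le2M\epsilon,\qquad J^t(A)\ge J(A)-2M\epsilon.
$$

The limit of $h_n$ exists by Proposition 2. By Propositions 5 and 6, it is at most $\Phi+4M\epsilon$. Let $\epsilon\downarrow0$. ∎

As an illustration, take $M=1$ and two erasure channels. Keep each row of $G_N$ independently with probability $\alpha$, and each column independently with probability $\beta$. Theorem 1 says that the resulting submatrix has expected rank $N\min\{\alpha,\beta\}-o(N)$ over $\mathbb F_2$.

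## IV. Performance Analysis of Blind Recognition

We return to the model of Section II-A, with $M$ and $W$ fixed. The prior on the rows will play the role of the channel $\mathsf W_1$.

### A. Equivocation of the Source Rows

**Theorem 2.** Let $0\le\tau<1$, and let $\mathcal K$ contain each index independently with probability $\tau$, independently of $(U,Y)$. Then

$$
\lim_{N\to\infty}\frac1NH(U\mid Y,\mathcal K,U_{\mathcal K})=\max\bigl\{0,\ (1-\tau)H_M(R)-MC\bigr\}.
$$

*Proof.* Let $\mathsf W_1$ have noise $U_i$, with a state that reveals $U_i$ when $i\in\mathcal K$ and is blank otherwise. Let $\mathsf W_2$ consist of $M$ copies of $W$, with noise $E$ and state $S$.

The receiver of Section III sees $u+U$, $uG_N+E$, and the states. Adding $(u+U)G_N$ to the second array produces $UG_N+E$, which together with $S$ is $Y$. The array $u+U$ is uniform and independent of $(U,Y,\mathcal K)$. Given this array, $u$ and $U$ determine each other. Therefore

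$$
H(U\mid Y,\mathcal K,U_{\mathcal K})=Nh_n.
$$

It remains to evaluate $\Phi$. Let $\dim B=k$. Then $U_i\bmod B$ has law $P_{M-k,R}$. By (3) and concavity in $M$,

$$
\dim B-J_1(B)=(1-\tau)\bigl[H_M(R)-H_{M-k}(R)\bigr]\le\frac kM(1-\tau)H_M(R).
$$

Some $k$ coordinates of a uniform element of $B$ are independent uniform bits, so $J_2(B)\ge kC$. The expression in (6) is thus at most

$$
\frac kM\bigl[(1-\tau)H_M(R)-MC\bigr].
$$

Equality holds for $B=\{0\}$ and for $B=V$. Theorem 1 now gives the limit. ∎

### B. Recognition below the Threshold

**Theorem 3.** If $MC<H_M(R)$, then

$$
\frac1N\sum_iI(T_i;Y)\to0\qquad\text{and}\qquad P^*_{\rm pos}\to\min\{R,1-R\}.
$$

*Proof.* Choose $\tau>0$ with $(1-\tau)H_M(R)>MC$. Apply Theorem 2 with parameters $0$ and $\tau$, and subtract. This gives

$$
N\tau H_M(R)-o(N)=H(U_{\mathcal K}\mid Y,\mathcal K)\le\tau\sum_iH(U_i\mid Y).
$$

Hence $\sum_iI(U_i;Y)=o(N)$. Since $T_i-U_i-Y$ is a Markov chain, also $\sum_iI(T_i;Y)=o(N)$.

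By Pinsker's inequality, the posterior of $T_i$ approaches its prior on average over $i$. The Bayes error therefore approaches that of the best constant guess. ∎

### C. Recognition above the Threshold

Small equivocation provides a short list of candidates, but these might be far apart. To choose among them, the receiver disturbs a few rows itself and uses its record of the disturbance as a test.

**Theorem 4.** Let $0<R_0<1$ satisfy $MC>H_M(R_0)$. There is a randomized estimator $\hat U$, depending only on $(N,M,W,R_0)$, such that

$$
\frac1N\sum_i\Pr(\hat U_i\ne U_i)\to0
$$

uniformly over $0<R\le R_0$. Declaring position $i$ frozen exactly when $\hat U_i=0$ gives $P_{\rm pos}\to R2^{-M}$.

*Proof.* Choose $0<\eta<1$ so that $R_0'=R_0+\eta(1-R_0)$ satisfies $MC>H_M(R_0')$.

The receiver draws a set $\mathcal K$ containing each index independently with probability $\eta$. It takes $\rho_i$ independent and uniform on $V$ for $i\in\mathcal K$, and $\rho_i=0$ otherwise. It then adds $\rho G_N$ to the hard decisions in $Y$. The result $Y'$ is a channel output for the source $U'=U+\rho$. The rows of $U'$ are i.i.d. with law $P_{M,R'}$, where

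$$
R'=R+\eta(1-R)\le R_0'.
$$

This construction also shows that the equivocation is nondecreasing in $R$, because

$$
H(U'\mid Y')\ge H(U'\mid Y',\rho)=H(U\mid Y).
$$

Let $g_N$ be the equivocation of the source at parameter $R_0'$, and put

$$
\gamma_N=\frac{g_N+\log(N+1)}{N}.
$$

Theorem 2 with $\tau=0$ gives $\gamma_N\to0$.

We first build a list that does not depend on $R$. Define a prior $Q$ on $V^N$ by choosing the number of nonzero rows uniformly from $\{0,\dots,N\}$, and then choosing an array uniformly with that number. Every $u$ satisfies $P_{M,R'}^{\otimes N}(u)\le(N+1)Q(u)$. Let $Q(u\mid Y')$ be the posterior computed from $Q$. By the chain rule for divergence,

$$
\mathbb E\bigl[-\log Q(U'\mid Y')\bigr]\le H(U'\mid Y')+D\bigl(P_{M,R'}^{\otimes N}\,\|\,Q\bigr)\le N\gamma_N.
$$

Define

$$
\mathcal L=\bigl\{u:\ Q(u\mid Y')\ge2^{-N\sqrt{\gamma_N}}\bigr\}.
$$

This list has at most $2^{N\sqrt{\gamma_N}}$ members. By Markov's inequality, it misses $U'$ with probability at most $\sqrt{\gamma_N}$.

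The receiver selects $\hat U'\in\mathcal L$ maximizing the score

$$
\sigma(u)=\bigl|\{i\in\mathcal K:\ u_i=\rho_i\}\bigr|,
$$

and outputs $\hat U=\hat U'+\rho$. If the list is empty, the output is arbitrary.

Condition on $(U',Y')$, which fixes the list. The pairs $(\mathbf 1_{\{i\in\mathcal K\}},\rho_i)$ are conditionally independent, and

$$
\Pr\bigl(i\in\mathcal K,\ \rho_i=v\mid U',Y'\bigr)=\frac{\eta\,2^{-M}P_{M,R}(U_i'+v)}{P_{M,R'}(U_i')}.
$$

For every $w\neq0$ we have $P_{M,R}(0)-P_{M,R}(w)=1-R$. Thus each row with $u_i\ne U_i'$ contributes to $\sigma(U')-\sigma(u)$ a variable in $[-1,1]$ whose conditional mean is at least

$$
\kappa=\eta\,2^{-M}(1-R_0)>0.
$$

The other rows contribute zero. If $u$ differs from $U'$ in $d$ rows, Hoeffding's inequality bounds the conditional probability of $\sigma(u)\ge\sigma(U')$ by $e^{-\kappa^2d/2}$.

A union bound over $\mathcal L$ now shows that, for every fixed $\delta>0$,

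$$
\Pr\bigl(\hat U\text{ and }U\text{ differ in at least }\delta N\text{ rows}\bigr)\le\sqrt{\gamma_N}+2^{N\sqrt{\gamma_N}}e^{-\kappa^2\delta N/2}\to0.
$$

This proves the first claim. When $\hat U_i=U_i$, the declared type is wrong only if $T_i=1$ and $U_i=0$. That event has probability $R2^{-M}$. ∎

**Corollary 1.** For fixed $M$, $R$, and $W$,

$$
\lim_{N\to\infty}P^*_{\rm pos}=
\begin{cases}
\min\{R,\,1-R\}, & MC<H_M(R),\\
\min\{R2^{-M},\,1-R\}, & MC>H_M(R).
\end{cases} \tag{12}
$$

If $C\le R$, the first case holds for every $M$. If $C>R$, the second case holds exactly for $M\ge M^*$, where $M^*\sim h_2(R)/(C-R)$ as $C\downarrow R$.

*Proof.* The first case is Theorem 3. In the second case, Theorem 4 attains $R2^{-M}$, and declaring every position to be an information position attains $1-R$. The smaller of these is the Bayes error when $U$ is known, so it cannot be improved.

By (2), the second case is equivalent to $M(C-R)>I(T_i;U_i)$. The right side is positive and increases to $h_2(R)$ as $M$ grows. Also, $H_M(R)/M$ is nonincreasing by concavity. These facts give the remaining claims. ∎

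For $R=1/2$, the patterns are equally likely. By Markov's inequality, above the threshold all but $o(2^N)$ of them are recovered with $o(N)$ wrong rows on average.

### D. Connection to the Ideal SC-Consistent Model and to Channel Coding

Let $W_i$ be the $i$-th synthetic channel. In the ideal model of [6], position $i$ is tested using $M$ independent outputs of $W_i$. Their inputs are all zero under the frozen hypothesis, and independent uniform bits under the information hypothesis. Let $P^{\rm ideal}_{\rm pos}$ be the equal-prior Bayes error of these tests, averaged over $i$.

**Proposition 7.** For fixed $M$ and $W$,

$$
P_{\rm pos}^{\rm ideal}\to\frac{1-C}{2}+C\,2^{-M-1}. \tag{13}
$$

Suppose that $R=1/2$ and $0<C<1$. This limit is strictly smaller than $\lim P^*_{\rm pos}$ when $MC<H_M(1/2)$, and strictly larger when $MC>H_M(1/2)$.

*Proof.* Arıkan's polarization theorem [1] states that, for every fixed $0<\delta<1/2$, the fractions of indices with $I(W_i)>1-\delta$ and with $I(W_i)<\delta$ tend to $C$ and $1-C$, respectively.

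As $I(W_i)\to1$, all $M$ inputs can be recovered with vanishing error, so the error of the test tends to $2^{-M-1}$. As $I(W_i)\to0$, the two output laws merge in total variation, so the error tends to $1/2$. This gives (13). That limit lies strictly between $2^{-M-1}$ and $1/2$, which are the two values in (12) at $R=1/2$. ∎

The bounds of [6] and [7] are stated within the ideal model, and Proposition 7 does not contradict them. It shows that the model is optimistic below the threshold and pessimistic above it.

Finally, we consider a receiver that knows the pattern.

**Corollary 2.** Let $R<C$. Form a code by keeping each row of $G_N$ independently with probability $R$. Under bit-MAP decoding on $W$, its information-bit error rate tends to zero in probability over the choice of the rows.

*Proof.* Choose $M$ with $H_M(R)<MC$. Theorem 4 recovers $M$ codewords with a vanishing fraction of wrong source bits, without knowing the pattern. Given the pattern, these codewords and their outputs are independent. Bit-MAP decoding of one codeword with the pattern known therefore does at least as well. The dimension is $RN+o(N)$ with high probability, and Markov's inequality finishes the proof. ∎

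Thus neither the reliability rule nor the Reed–Muller rule for choosing rows is needed to reach capacity in this sense. The corollary does not extend to block errors when $C<1$, since the row of weight one is kept with probability $R$.

## V. Numerical Results

Table I evaluates (2), (12), and (13) for $R=1/2$. The last two columns use $C=0.72$, approximately the capacity of the binary-input Gaussian channel at $E_s/N_0=0$ dB. The entries are limits as $N\to\infty$. They are not simulations or estimates for short codes.

**Table I.** Thresholds and limiting position-level errors for $R=1/2$.

| $M$ | Threshold $H_M(1/2)/M$ | $\lim P^*_{\rm pos}$ | $\lim P^{\rm ideal}_{\rm pos}$ |
|---:|---:|---:|---:|
| 1 | 0.811 | 0.5 | 0.320 |
| 2 | 0.774 | 0.5 | 0.230 |
| 3 | 0.739 | 0.5 | 0.185 |
| 4 | 0.707 | 0.031 | 0.163 |
| 5 | 0.680 | 0.016 | 0.151 |
| 10 | 0.599 | $4.9\times10^{-4}$ | 0.140 |
| 100 | 0.510 | $2^{-101}$ | 0.140 |

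On this channel, three codewords give no asymptotic advantage over guessing. Four codewords identify about 97% of the positions. The ideal SC-consistent tests misclassify at least 14% of the positions for every fixed $M$, although they are given the earlier source bits.

## VI. Conclusion

For independent position types, a known BMS channel, and a fixed number of codewords, blind recognition has a sharp threshold at $MC=H_M(R)$. Below it, the observations asymptotically reveal nothing about the type of a typical position. Above it, the channel noise has no effect on the limiting position-level error. Both statements follow from an equivocation formula, which shows that the polar transform is asymptotically optimal among invertible binary matrices for the two-sided observation problem of Section III.

The proof gives no useful finite-length estimate, and the estimator of Theorem 4 relies on exhaustive search. The width of the transition, and whether a polynomial-time recognizer can reach the threshold, remain open.
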